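# Weighted sequential optimality conditions in convex programming: blow-up and normality of the cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential optimality condition of Boţ, Csetnek and Wanka involves perturbations that tend to zero and multipliers that may be unbounded. We ask when the perturbations can be made to tend to zero even after being weighted by a function $H$ of the multipliers. The decision space is reflexive, the perturbation space is a Banach space ordered by a closed, pointed, generating cone $K$, and $H$ is an increasing, locally Lipschitz self-map of the dual cone. If $K$ is normal, this is possible for every convex problem if and only if no solution of $q'=H(q)$ blows up in finite time. The best constant in the underlying Brøndsted-Rockafellar estimate is the reciprocal of the blow-up time. If $K$ is not normal, the criterion fails for some $H$, so its validity characterizes normality. We give applications to sum rules and Lagrange multiplier conditions.

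**Key Words.** convex programming, sequential optimality conditions, Brøndsted-Rockafellar Theorem, normal cone, finite-time blow-up

**AMS subject classification.** 90C25, 90C46, 46B40, 34C12

## 1 Introduction

Let $X$ be a reflexive Banach space, $Y$ a Banach space and $\phi:X\times Y\to\overline{\mathbb R}$ a proper, convex and lower semicontinuous function. We study the problem

$$(P_\phi)\quad \inf_{x\in X}\phi(x,0).$$

Boţ, Csetnek and Wanka [5, Theorem 3.3] proved that $a\in\operatorname{dom}\phi(\cdot,0)$ solves $(P_\phi)$ if and only if there are $(x_n^*,y_n^*)\in\partial\phi(x_n,y_n)$ with

$$x_n^*\to0,\quad x_n\to a,\quad y_n\to0,\quad \phi(x_n,y_n)-\langle y_n^*,y_n\rangle-\phi(a,0)\to0.\tag{1}$$

We call such a sequence an *optimality sequence* at $a$. From this theorem they recover the sequential Pshenichnyi-Rockafellar Lemma of Jeyakumar and Wu [9] and the multiplier rule of Thibault [13]. In the latter they remove the assumption that the ordering cone is normal.

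When no exact multiplier exists, $\|y_n^*\|\to+\infty$. It is then natural to improve (1) by requiring $y_n$ to be small in comparison with $y_n^*$, and several such improvements are known. Sum rules can be supplemented by the condition that the distance between the base points times the norm of the subgradients tends to zero (see [4], [10], [11]). The condition of Andreani, Martínez and Svaiter [2] requires each multiplier times its own constraint value to tend to zero; for asymptotic complementarity in Banach spaces see [3]. These weights are linear in the multipliers. The closest nonlinear result known to us is Zhong's variational principle [15], which allows a weight depending on a single distance, provided the integral of its reciprocal diverges.

Our aim is to find the exact limit of such improvements for increasing weights that may couple any number of constraints. Let $Y$ be ordered by a closed, pointed, generating cone $K$, and let $H:K^*\to K^*$ be increasing and locally Lipschitz. In a Banach lattice, the condition to be added to (1) is

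$$\langle H(|y_n^*|),|y_n|\rangle\to0.$$

Its form for general cones is given in section 2. We prove three results.

* If $K$ is normal, the condition can be added for every $\phi$ and every solution $a$ if and only if all solutions of $q'=H(q)$ in $K^*$ exist for all positive times (Theorem 3.5).
* If $K$ is normal, an $\varepsilon$-subgradient whose multiplier is dominated by $q_0$ yields exact subgradients with weighted error at most $\varepsilon/T(q_0)$, up to an arbitrarily small excess. Here $T(q_0)$ is the lifespan of the solution starting at $q_0$. The constant is optimal for every $H$ and $q_0$ (Theorems 3.1 and 3.3).
* For every non-normal $K$, there is a weight without blow-up for which the condition cannot be added (Theorem 3.7).

Thus normality, which is unnecessary for the results of [5], is exactly what the blow-up criterion requires.

As an illustration, take two scalar constraints with multipliers $\lambda_1,\lambda_2$ and violations $u_1,u_2$, and let $\alpha,\beta\ge0$. One can always arrange both $(1+\lambda_2)^\alpha u_1\to0$ and $(1+\lambda_1)^\beta u_2\to0$ if and only if $\alpha\beta\le1$.

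Two ideas in the proofs have precedents. The use of a bounded, monotone value function to find a parameter of small slope is in the spirit of Struwe's monotonicity trick [12]. Building a function from one trajectory of a monotone system, and selecting its slowest coordinate, is a device from the theory of max-separable Lyapunov functions [6].

Section 2 collects the tools and section 3 contains the main results. Section 4 treats sum rules and multiplier rules, including a quadratic problem in two variables for which the weighted rule fails in a non-normal cone.

## 2 Preliminaries

All spaces are real and all limits are in norm unless stated otherwise. We write $\Gamma(Z)$ for the proper, convex, lower semicontinuous functions on a Banach space $Z$. The indicator function $\delta_C$, normal cone $N_C$, conjugate $f^*$ and subdifferentials $\partial f$, $\partial_\varepsilon f$ are as in [5], [14]. We put $s_+=\max\{s,0\}$.

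Throughout, $K\subseteq Y$ is a closed convex cone that is *pointed*, $K\cap(-K)=\{0\}$, and *generating*, $K-K=Y$. The spaces $Y$ and $Y^*$ are ordered by $K$ and its dual cone $K^*$. The relation $\pm y\le z$ means $-z\le y\le z$ and implies $z\in K$. Expanding $\langle q+y^*,z\mp y\rangle+\langle q-y^*,z\pm y\rangle\ge0$ gives

$$\pm y\le z,\quad \pm y^*\le q\quad\Longrightarrow\quad|\langle y^*,y\rangle|\le\langle q,z\rangle.\tag{2}$$

The cone is *normal*, with constant $\nu$, if $0\le w\le e$ implies $\|w\|\le\nu\|e\|$. We use two classical facts (see [1, Chapter 2]).

**(G)** There is $c>0$ such that each $y\in Y$ admits $z$ with $\pm y\le z$ and $\|z\|\le c\|y\|$. By (2), order intervals in $Y^*$ are therefore bounded.

**(N)** If $K$ is normal, there is $c>0$ such that each $y^*\in Y^*$ admits $q$ with $\pm y^*\le q$ and $\|q\|\le c\|y^*\|$.

Put $d(z)=\operatorname{dist}(z,-K)=\max\{\langle b,z\rangle:b\in K^*,\ \|b\|\le1\}$. If $\pm y\le z$ and $k\in K$, then $0\le z\le z+k$ and $0\le z\pm y\le2(z+k)$. For a normal cone it follows that

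$$\pm y\le z\quad\Longrightarrow\quad\|z\|\le\nu d(z),\quad\|y\|\le2\nu d(z).\tag{3}$$

A *weight* is a locally Lipschitz map $H:K^*\to K^*$ that is increasing, meaning that $p\le q$ implies $H(p)\le H(q)$. Its *weighted error* is

$$W_H(y,y^*)=\inf\{\langle H(q),z\rangle:\pm y\le z,\ \pm y^*\le q\}.$$

In a Banach lattice this equals $\langle H(|y^*|),|y|\rangle$. For any $K$,

$$y\in K,\quad -y^*\in K^*\quad\Longrightarrow\quad W_H(y,y^*)=\langle H(-y^*),y\rangle.\tag{4}$$

The Picard iterates for $q'=H(q)$, $q(0)=p\in K^*$, stay in $K^*$. The usual theory therefore gives a unique maximal solution $\Phi_t(p)$, $0\le t<T(p)$. It increases with $t$ and is jointly continuous in $(t,p)$, and the *lifespan* $T$ is lower semicontinuous. We call $H$ *complete* if $T\equiv+\infty$.

**Lemma 2.1** *Let $H$ be a weight, $p,b\in K^*$ and $t,\tau\ge0$.*

*(a) If $t<T(p)$, $t+\tau<T(p+b)$ and $q=\Phi_t(p)$, then $\Phi_{t+\tau}(p+b)\ge q+b+\tau H(q)$.*

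*(b) If $T(p)<+\infty$, the trajectory of $p$ has no upper bound in $K^*$.*

**Proof.** (a) Since $H$ is increasing, each Picard iterate from $p+b$ exceeds the corresponding iterate from $p$ by at least $b$. Thus $\Phi_s(p+b)\ge\Phi_s(p)+b$ for small $s$. The inequality passes to limits in $s$, and the argument can be restarted wherever it holds, so it holds at $s=t$. On $[t,t+\tau]$ the solution from $p+b$ dominates $q$, so its derivative dominates $H(q)$. Integration gives the claim.

(b) An upper bound $r$ would give $0\le H(\Phi_t(p))\le H(r)$. By (G) the solution would be Lipschitz. It would then converge as $t\uparrow T(p)$ and could be continued. □

**Theorem 2.2** ([13]; see [5, Theorem 2.1]) *Let $f\in\Gamma(Z)$, $\eta>0$ and $u^*\in\partial_\eta f(u)$. There are $v\in Z$ and $v^*\in\partial f(v)$ with*

$$\|v-u\|\le\sqrt\eta,\quad\|v^*-u^*\|\le\sqrt\eta,\quad|f(v)-\langle v^*,v-u\rangle-f(u)|\le2\eta.$$

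**Theorem 2.3** ([5, Theorem 3.2]) *Let $X$ be reflexive, let $\phi\in\Gamma(X\times Y)$, and let $a\in\operatorname{dom}\phi(\cdot,0)$ solve $(P_\phi)$. There are $\varepsilon_n\downarrow0$ and $(x_n^*,y_n^*)\in\partial_{\varepsilon_n}\phi(a,0)$ with $x_n^*\to0$.*

The preprint version of [5] states this for every Banach space $X$. Its proof identifies the weak* and norm closures of a convex set in $X^*\times\mathbb R$, so we use it only for reflexive $X$.

We also need two standard principles.

* Ekeland's principle [7]. If $F$ is real, upper semicontinuous and bounded above on a complete metric space $(M,d_M)$, and $m_0\in M$, then some $\bar m$ satisfies $F(\bar m)\ge F(m_0)+d_M(\bar m,m_0)$ and $F\le F(\bar m)+d_M(\cdot,\bar m)$.
* Fan's minimax theorem [8]. Let $S$ be convex and $D$ compact and convex. If $\Lambda:S\times D\to\mathbb R$ is convex in its first variable, and concave and upper semicontinuous in its second, then $\inf_S\max_D\Lambda=\max_D\inf_S\Lambda$.

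## 3 Weighted sequential optimality conditions

We begin with a weighted Brøndsted-Rockafellar Theorem. Its proof applies Ekeland's principle jointly to the initial point and the running time of a trajectory.

**Theorem 3.1** *Let $K$ be normal with constant $\nu$, $H$ a weight, $X$ any Banach space and $\phi\in\Gamma(X\times Y)$. Let $(x_0^*,y_0^*)\in\partial_{\varepsilon_0}\phi(a,0)$ and $\pm y_0^*\le q_0$. Suppose that $\rho,t_0>0$ satisfy*

$$T(q_0+b)>t_0\quad\text{for all }b\in K^*\text{ with }\|b\|\le\rho.$$

*Then for every $\varepsilon>\varepsilon_0$ there are $(x,y)$ and $(x^*,y^*)\in\partial\phi(x,y)\cap\partial_\varepsilon\phi(a,0)$ such that*

$$\|x-a\|\le\sqrt\varepsilon,\quad\|x^*-x_0^*\|\le\sqrt\varepsilon,\quad\|y\|\le\frac{2\nu\varepsilon}{\rho},\quad W_H(y,y^*)\le\frac{\varepsilon}{t_0}.$$

**Proof.** Translating and subtracting an affine function of $x$, we may assume $a=0$, $x_0^*=0$ and $\phi(0,0)=0$. Fix $\varepsilon_1\in(\varepsilon_0,\varepsilon)$ and put $\alpha=\sqrt{\varepsilon_1}$. Let

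$$S=\{(x,y,z):(x,y)\in\operatorname{dom}\phi,\ \pm y\le z\}.$$

For $u=(x,y,z)\in S$ and $q\ge q_0$ define

$$L(u,q)=\phi(x,y)+\alpha\|x\|+\langle q,z\rangle,\qquad V(q)=\inf_{u\in S}L(u,q).$$

The function $V$ is increasing and upper semicontinuous. From $\phi(x,y)\ge\langle y_0^*,y\rangle-\varepsilon_0$, inequality (2) and $0\in S$, we obtain

$$L(u,q)\ge\alpha\|x\|-\varepsilon_0,\qquad-\varepsilon_0\le V(q)\le0.\tag{5}$$

*Step 1: choice of $q$.* Apply Ekeland's principle, starting at $(0,0)$, to $F(b,t)=V(\Phi_t(q_0+b))$ on $\{b\in K^*:\|b\|\le\rho\}\times[0,t_0]$, with the metric

$$\frac{\varepsilon_1}{\rho}\|b-b'\|+\frac{\varepsilon_1}{t_0}|t-t'|.$$

By (5), the resulting point $(\bar b,\bar t)$ is at distance at most $\varepsilon_0<\varepsilon_1$ from $(0,0)$. Hence $\sigma=\min\{\rho-\|\bar b\|,t_0-\bar t\}$ is positive. Put

$$q=\Phi_{\bar t}(q_0+\bar b),\qquad D=\{b\in K^*:\|b\|\le\sigma\}\times[0,\sigma].$$

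For $(b,\tau)\in D$, Lemma 2.1(a) gives

$$V(q+b+\tau H(q))\le F(\bar b+b,\bar t+\tau)\le V(q)+\frac{\varepsilon_1}{\rho}\|b\|+\frac{\varepsilon_1}{t_0}\tau.\tag{6}$$

*Step 2: a minimizing sequence.* The set $D$ is weak* compact, and Fan's theorem applies to

$$\Lambda(u,(b,\tau))=L(u,q+b+\tau H(q))-\frac{\varepsilon_1}{\rho}\|b\|-\frac{\varepsilon_1}{t_0}\tau.$$

Computing the maximum over $D$ and using (6), we find

$$\inf_{u\in S}\Big\{L(u,q)+\sigma\Big(d(z)-\frac{\varepsilon_1}{\rho}\Big)_++\sigma\Big(\langle H(q),z\rangle-\frac{\varepsilon_1}{t_0}\Big)_+\Big\}\le V(q).$$

Since $L(\cdot,q)\ge V(q)$, there are $u_j=(x_j,y_j,z_j)\in S$ with

$$L(u_j,q)\to V(q),\quad\limsup_j d(z_j)\le\frac{\varepsilon_1}{\rho},\quad\limsup_j\langle H(q),z_j\rangle\le\frac{\varepsilon_1}{t_0}.\tag{7}$$

By (3) and (5), the sequence $(z_j)$ is bounded and

$$\limsup_j\|x_j\|\le\alpha,\qquad\limsup_j\|y_j\|\le2\nu\varepsilon_1/\rho.\tag{8}$$

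*Step 3: exact subgradients.* By (G),

$$P(x,y)=\alpha\|x\|+\inf\{\langle q,z\rangle:\pm y\le z\}$$

is a continuous seminorm, and $\inf(\phi+P)=V(q)$. Fenchel duality provides $\bar w^*=(\bar x^*,\bar y^*)$ with

$$|\langle\bar w^*,\cdot\rangle|\le P,\qquad\phi-\langle\bar w^*,\cdot\rangle\ge V(q).$$

Thus $\|\bar x^*\|\le\alpha$. Also $\pm\bar y^*\le q$, because $P(0,k)\le\langle q,k\rangle$ for $k\in K$.

Write $w_j=(x_j,y_j)$. Since $\phi(w_j)-\langle\bar w^*,w_j\rangle\le L(u_j,q)$, we have $\bar w^*\in\partial_{\eta_j}\phi(w_j)$ for some positive $\eta_j\to0$. Theorem 2.2 gives $w_j^*=(x_j^*,y_j^*)\in\partial\phi(x_j',y_j')$ with $(x_j',y_j')-w_j\to0$, $w_j^*\to\bar w^*$ and

$$\phi^*(w_j^*)\le\langle w_j^*,w_j\rangle-\phi(w_j)+2\eta_j\le-V(q)+o(1)\le\varepsilon_0+o(1).$$

Here we used that $(w_j)$ is bounded. Hence $w_j^*\in\partial_\varepsilon\phi(0,0)$ for large $j$.

By (G) and (N), there are $e_j\to0$ and $r_j\to0$ with $\pm(y_j'-y_j)\le e_j$ and $\pm(y_j^*-\bar y^*)\le r_j$. Continuity of $H$, boundedness of $(z_j)$ and (7) yield

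$$\limsup_jW_H(y_j',y_j^*)\le\limsup_j\langle H(q+r_j),z_j+e_j\rangle\le\varepsilon_1/t_0.$$

In view of (8) and $\varepsilon_1<\varepsilon$, the point $(x_j',y_j',x_j^*,y_j^*)$ has all the required properties for large $j$. □

Our lower bounds rest on one construction. A function $\phi$ on $Y$ is called *$K$-decreasing* if $\phi(y+k)\le\phi(y)$ for all $k\in K$. Perturbation functions of cone constraints have this property in the perturbation variable. We regard a function on $Y$ as a perturbation function with $X=\{0\}$.

**Lemma 3.2** *Let $I\subseteq\mathbb R$ be nonempty, let $p:I\to K^*$ be increasing, and let $\beta:I\to\mathbb R$ have supremum $0$. Put*

$$\phi(y)=\sup_{t\in I}\{\beta(t)-\langle p(t),y\rangle\}+\delta_K(y).\tag{9}$$

*Then $\phi\in\Gamma(Y)$ is $K$-decreasing and $\phi(0)=0$. Every $y^*\in\partial\phi(y)$ has the following properties.*

*(a) If $s\in I$ and $\sup_{t\in I,\,t<s}\{\beta(t)-\langle p(t),y\rangle\}<\phi(y)$, where $\sup\emptyset=-\infty$, then $-y^*\ge p(s)$.*

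*(b) Suppose $I=[0,T)$ with $T<+\infty$, $p$ is of class $C^1$, and $\beta(t)=\kappa(t-T)$ with $\kappa>0$. Then either $-y^*\ge p(t)$ for all $t\in I$, or some $s\in I$ satisfies*

$$-y^*\ge p(s)\quad\text{and}\quad\langle p'(s),y\rangle\ge\kappa.$$

**Proof.** The first assertions follow from the definition.

(a) Let $k\in K$. Split the supremum defining $\phi(y+\sigma k)$ into the parts $t<s$ and $t\ge s$. The first part is at most the supremum in the hypothesis, and the second is at most $\phi(y)-\sigma\langle p(s),k\rangle$. For small $\sigma>0$ we therefore have

$$\sigma\langle y^*,k\rangle\le\phi(y+\sigma k)-\phi(y)\le-\sigma\langle p(s),k\rangle.$$

(b) Let $s$ be the first time at which $\langle p'(s),y\rangle\ge\kappa$, and put $s=T$ if there is none. The function $\beta-\langle p(\cdot),y\rangle$ is strictly increasing on $[0,s)$. By (a), $-y^*\ge p(t)$ for $t=0$ and for all $t<s$. If $s<T$, continuity extends this to $t=s$. □

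**Theorem 3.3** *Let $H$ be a weight, let $q_0\in K^*$ have finite lifespan, and let $\varepsilon>0$. There is a $K$-decreasing $\phi\in\Gamma(Y)$ with $-q_0\in\partial_\varepsilon\phi(0)$ such that*

$$W_H(y,y^*)\ge\frac{\varepsilon}{T(q_0)}\quad\text{whenever }y^*\in\partial\phi(y).$$

**Proof.** Use Lemma 3.2(b) with $T=T(q_0)$, $p(t)=\Phi_t(q_0)$ and $\kappa=\varepsilon/T$. The term $t=0$ in (9) shows that $-q_0\in\partial_\varepsilon\phi(0)$.

Let $y^*\in\partial\phi(y)$, so that $y\in K$. Lemma 2.1(b) excludes the first alternative of Lemma 3.2(b). The second alternative and (4) give

$$W_H(y,y^*)=\langle H(-y^*),y\rangle\ge\langle H(p(s)),y\rangle=\langle p'(s),y\rangle\ge\kappa.\qquad\square$$

**Remark 3.4** Let $K$ be normal, $q_0\in K^*$ and $\varepsilon>0$. By lower semicontinuity of the lifespan, each $t_0\in(0,T(q_0))$ satisfies the hypothesis of Theorem 3.1 for some $\rho>0$. Theorems 3.1 and 3.3 thus give the exact formula

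$$\sup_\phi\ \inf\{W_H(y,y^*):y^*\in\partial\phi(y)\}=\frac{\varepsilon}{T(q_0)}.$$

The supremum runs over all $\phi\in\Gamma(Y)$ for which $\partial_\varepsilon\phi(0)$ meets $[-q_0,q_0]$, and $\varepsilon/\infty=0$.

We can now decide which weights may be added to (1).

**Theorem 3.5** *Let $K$ be normal and $H$ a weight. The following statements are equivalent:*

*(a) $H$ is complete;*

*(b) for every reflexive $X$, every $\phi\in\Gamma(X\times Y)$ and every solution $a\in\operatorname{dom}\phi(\cdot,0)$ of $(P_\phi)$, some optimality sequence at $a$ satisfies $W_H(y_n,y_n^*)\to0$;*

*(c) the conclusion of (b) holds whenever $X=\{0\}$ and $\phi$ is $K$-decreasing.*

**Proof.** $(a)\Rightarrow(b)$ By (N), each multiplier supplied by Theorem 2.3 lies in an order interval. Apply Theorem 3.1 to the $n$-th term, with $\rho=t_0=1$ and $\varepsilon=\varepsilon_n+1/n$. We get $(x_n^*,y_n^*)\in\partial\phi(x_n,y_n)$ with $x_n\to a$, $x_n^*\to0$, $y_n\to0$ and $W_H(y_n,y_n^*)\to0$. Membership in $\partial_\varepsilon\phi(a,0)$ gives

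$$0\le\phi(a,0)-\phi(x_n,y_n)+\langle x_n^*,x_n-a\rangle+\langle y_n^*,y_n\rangle\le\varepsilon_n+1/n,$$

which implies the last condition in (1).

The implication $(b)\Rightarrow(c)$ is immediate, and $(c)\Rightarrow(a)$ follows from Theorem 3.3. □

It remains to examine normality. Without it, a general multiplier need not lie in an order interval. This obstruction disappears for $K$-decreasing functions, whose subgradients lie in $-K^*$. We show that $(a)\Rightarrow(c)$ nevertheless fails for every non-normal cone.

**Lemma 3.6** *Suppose that $K$ is not normal. For all $A,\eta>0$ there are $c,d\in K^*$ and $w\in K$ such that*

$$\|c-d\|\le\eta,\quad\langle c,w\rangle\ge A,\quad\langle d,w\rangle\le1,\quad\langle q,w\rangle\le\|q\|\ \text{ for all }q\in K^*.$$

**Proof.** Put $E=K^*-K^*$. For $b\in E$ and $e\in K$ let

$$r_b(e)=\sup\{\langle b,w\rangle:0\le w\le e\}.$$

This function of $e$ is superlinear. A functional $c\in Y^*$ dominates it on $K$ if and only if $c\ge0$ and $c\ge b$. Such functionals exist because $b\in E$, so $r_b$ is finite.

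Suppose that some constant $C$ satisfies $r_b(e)\le C\|b\|\|e\|$ for all $b\in E$ and $e\in K$. The Hahn-Banach sandwich theorem then gives, for each $b\in E$, a functional $c$ with $c\ge0$, $c\ge b$ and $\|c\|\le C\|b\|$. Writing $B$ for the closed dual unit ball and $B_+=B\cap K^*$, we obtain

$$E\cap B=B\cap\big(CB_+-(C+1)B_+\big).$$

This set is weak* compact, so $E$ is weak* closed by the Krein-Šmulian Theorem. Since $K$ is pointed, $E$ is also weak* dense. Hence $E=Y^*$, and the assumed inequality says that $K$ is normal, a contradiction.

After scaling, we can therefore choose $b\in E$ and $e\in K$ with $\|b\|\le\eta$, $\|e\|<1$ and $r_b(e)\ge A+1$. Extend $-r_b$ by $+\infty$ outside $K$. This sublinear function has a continuous linear minorant, so its lower semicontinuous hull equals its biconjugate. Consequently

$$m:=\inf\{\langle c,e\rangle:c\ge0,\ c\ge b\}=\inf_{\sigma>0}\ \sup_{e'\in K,\ \|e'-e\|<\sigma}r_b(e')\ge A+1.$$

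Choose $c$ with $c\ge0$, $c\ge b$ and $\langle c,e\rangle<m+\frac12$. Then choose $0\le w\le e'$, with $e'$ close to $e$, such that

$$\|e'\|\le1,\qquad\langle c,e'\rangle<m+\tfrac12,\qquad\langle b,w\rangle>m-\tfrac12.$$

Put $d=c-b$. Then $\langle c,w\rangle\ge\langle b,w\rangle\ge A$ and $\langle d,w\rangle\le\langle c,e'\rangle-\langle b,w\rangle<1$. Finally, $\langle q,w\rangle\le\langle q,e'\rangle\le\|q\|$ for $q\in K^*$. □

**Theorem 3.7** *If $K$ is not normal, there are a complete weight $H$, Lipschitz on bounded sets, and a $K$-decreasing $\phi\in\Gamma(Y)$ with $\phi(0)=0$ such that*

$$W_H(y,y^*)=\langle H(-y^*),y\rangle\ge1\quad\text{whenever }y^*\in\partial\phi(y),\ \|y\|\le1.$$

*Consequently, a closed, pointed, generating convex cone is normal if and only if every complete weight satisfies statement (c) of Theorem 3.5.*

**Proof.** For $k=1,2,\dots$ define recursively

$$A_k=k\Big(1+2^{k+1}+\sum_{i<k}2^{i+1}\|d_i\|\Big),$$

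and take $c_k,d_k,w_k$ from Lemma 3.6 with $A=A_k+1$ and $\eta=2^{-k-1}$. Put

$$\theta_0=1,\qquad\theta_k(q)=\min\{1,(\langle q,w_k\rangle-A_k)_+\},\qquad H(q)=\sum_{k\ge1}2^{k+1}\theta_{k-1}(q)\,d_k.$$

For $k\ge1$ we have $\theta_k(q)=0$ when $\|q\|\le k$. Thus only finitely many terms occur on each bounded set, and $H$ is a weight that is Lipschitz on bounded sets.

To prove completeness, fix $q_0\in K^*$ and an integer $n\ge\max\{1,\|q_0\|\}$. The sum $H_n$ of the first $n$ terms is bounded and Lipschitz. Its trajectory from $q_0$ is global and has the form

$$q(t)=q_0+\sum_{i=1}^n\alpha_i(t)d_i,\qquad0\le\alpha_i(t)\le2^{i+1}t.$$

Let $t\le n\le k$. Using $\langle d_i,w_k\rangle\le\|d_i\|$ for $i<k$ and $\langle d_k,w_k\rangle\le1$, we get $\langle q(t),w_k\rangle\le A_k$, so $\theta_k(q(t))=0$. Hence $H(q(t))=H_n(q(t))$ on $[0,n]$ and $T(q_0)\ge n$. As $n$ is arbitrarily large, $H$ is complete.

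Define $\phi$ by (9) with $I=\{0,1,2,\dots\}$, $\beta(k)=-2^{-k}$, $p(0)=0$ and $p(k)=c_1+\dots+c_k$. Let $y^*\in\partial\phi(y)$ and $\|y\|\le1$. If the supremum in (9) were not attained, Lemma 3.2(a) would give $-y^*\ge c_k$ for every $k$. Then $\|y^*\|\ge\langle-y^*,w_k\rangle\ge A_k$ for every $k$, which is impossible.

Let $k$ be the least maximizing index. Lemma 3.2(a) gives $-y^*\ge p(k)$, so $\theta_k(-y^*)=1$. Comparing the indices $k$ and $k+1$ gives $\langle c_{k+1},y\rangle\ge2^{-k-1}$, and hence $\langle d_{k+1},y\rangle\ge2^{-k-2}$. Since $y\in K$,

$$\langle H(-y^*),y\rangle\ge2^{k+2}\langle d_{k+1},y\rangle\ge1.$$

Every optimality sequence has $y_n\to0$, so statement (c) fails. The converse assertion is Theorem 3.5. □

## 4 Particular cases

We now apply the criterion to sum rules and to cone-constrained problems.

### 4.1 Weighted sequential sum rules

We first treat perturbations consisting of finitely many blocks, with no order on the blocks.

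**Corollary 4.1** *Let $h:\mathbb R_+^m\to\mathbb R_+^m$ be increasing and locally Lipschitz. Suppose that $h$ is complete, $X$ is reflexive, $Y=Y_1\times\dots\times Y_m$ is a product of Banach spaces and $\phi\in\Gamma(X\times Y)$. Then every solution $a\in\operatorname{dom}\phi(\cdot,0)$ of $(P_\phi)$ has an optimality sequence with*

$$\sum_{i=1}^m h_i(\|y_{1,n}^*\|,\dots,\|y_{m,n}^*\|)\,\|y_{i,n}\|\to0.\tag{10}$$

*If $h$ is not complete, the conclusion fails for some $\phi$ with $X=\{0\}$ and all $Y_i=\mathbb R$.*

**Proof.** Order $Y\times\mathbb R^m$ by the normal, generating cone $\{(y,s):\|y_i\|\le s_i\ \forall i\}$. Its dual cone is $\{(y^*,\lambda):\|y_i^*\|\le\lambda_i\ \forall i\}$, on which $H(y^*,\lambda)=(0,h(\lambda))$ is a complete weight.

Apply Theorem 3.5 to $(x,y,s)\mapsto\phi(x,y)$. By the triangle inequality, $\pm(y,s)\le(z,\sigma)$ implies $\|y_i\|\le\sigma_i$, and likewise in the dual. Thus the sum in (10) is at most $W_H$.

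The last assertion is Theorem 3.3 for $K=\mathbb R_+^m$. □

For $m=1$ and $h>0$, completeness is Osgood's condition $\int_0^\infty dt/h(t)=+\infty$, which is also the condition in Zhong's principle. For several blocks it depends on how the weights are coupled.

**Corollary 4.2** *Let $A=(a_{ij})$ be a nonnegative $m\times m$ matrix and $h_i(\lambda)=\prod_j(1+\lambda_j)^{a_{ij}}$. Condition (10) can be added for all the problems in Corollary 4.1 if and only if the spectral radius $r$ of $A$ is at most $1$.*

**Proof.** With $s_i=\log(1+\lambda_i)$, the system becomes $s_i'=\exp((As)_i-s_i)$.

If $r>1$, take a nonnegative left eigenvector $w$ for $r$ with $\sum_iw_i=1$. Jensen's inequality gives $\langle w,s\rangle'\ge\exp((r-1)\langle w,s\rangle)$, so the solutions blow up.

If $r\le1$, order the variables so that $A$ is block lower triangular, with diagonal blocks that are irreducible or of size one. Consider a solution on a bounded interval $[0,T)$, and suppose that the coordinates preceding a diagonal block $B$ are bounded. By the Perron-Frobenius Theorem, $Bv\le v$ for some vector $v$ with positive entries.

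Let $M=\max_i s_i/v_i$, taken over this block. At a maximizing index, the contribution of the block to $(As)_i$ is at most $Mv_i=s_i$. Hence the right derivative of $M$ is bounded above by a constant, and $M$ is bounded. By induction over the blocks, no solution blows up. □

The next result extends and sharpens [5, Corollary 4.5].

**Theorem 4.3** *Let $k\ge2$, and for $i\ne j$ let $h_{ij}=h_{ji}:\mathbb R_+^k\to\mathbb R_+$ be increasing and locally Lipschitz. Consider*

$$\mu_i'=\sum_{j\ne i}h_{ij}(\mu),\qquad i=1,\dots,k.\tag{11}$$

*(a) Suppose no solution of (11) in $\mathbb R_+^k$ blows up. Let $X$ be reflexive, let $f_1,\dots,f_k\in\Gamma(X)$, and let $a\in\bigcap_i\operatorname{dom}f_i$ minimize $\sum_if_i$. Then there are $u_{i,n}^*\in\partial f_i(x_{i,n})$ with*

$$x_{i,n}\to a,\qquad\sum_iu_{i,n}^*\to0,\qquad f_i(x_{i,n})-\langle u_{i,n}^*,x_{i,n}-a\rangle-f_i(a)\to0,$$

$$\sum_{i<j}h_{ij}(\|u_{1,n}^*\|,\dots,\|u_{k,n}^*\|)\,\|x_{i,n}-x_{j,n}\|\to0.\tag{12}$$

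*(b) Otherwise there are $f_1,\dots,f_k\in\Gamma(\mathbb R^k)$ with $\bigcap_i\operatorname{dom}f_i=\{0\}$ such that the sum in (12) is at least $1$ for every choice of points and subgradients.*

**Proof.** (a) For $x\in X^k$ and $y=(y_{ij})_{i<j}$, put $\phi(x,y)=\sum_if_i(x_i)$ if $y_{ij}=x_i-x_j$ for all $i<j$, and $\phi(x,y)=+\infty$ otherwise. At a point of the domain, $(x^*,y^*)\in\partial\phi(x,y)$ means that

$$u_i^*:=x_i^*+\sum_{j>i}y_{ij}^*-\sum_{j<i}y_{ji}^*\in\partial f_i(x_i)\quad\text{for all }i.$$

With $\lambda_{ji}=\lambda_{ij}$, define $\mu_i(\lambda)=1+\sum_{j\ne i}\lambda_{ij}$. If $\lambda_{ij}'=h_{ij}(\mu(\lambda))$, then $\mu(\lambda)$ solves (11), so $\lambda$ does not blow up. Apply Corollary 4.1 with this weight at $(a,\dots,a)$.

Along the resulting sequence, $\sum_iu_i^*=\sum_ix_i^*\to0$. Eventually $\|u_i^*\|\le\mu_i(\lambda)$ for $\lambda_{ij}=\|y_{ij}^*\|$, which proves (12). The numbers $f_i(x_i)-\langle u_i^*,x_i-a\rangle-f_i(a)$ are nonpositive and their sum tends to zero by (1), so each tends to zero.

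(b) Let $\mu$ be a solution with finite lifespan $T$. For $\xi\in\mathbb R^k$ define

$$f_i(\xi)=\sup_{0\le t<T}\{t-T-\mu_i(t)\xi_i\}$$

if $\xi_i\ge0$ and $\xi_j\le0$ for all $j\ne i$, and $f_i(\xi)=+\infty$ otherwise.

Let $u_i^*\in\partial f_i(x_i)$, and apply Lemma 3.2(b) in the $i$-th coordinate. The second alternative holds for at least one index, since some component of $\mu$ is unbounded. Among these indices choose $i$ with the smallest time $s$. Then $\|u_l^*\|\ge\mu_l(s)$ for every $l$, and $\|x_i-x_j\|\ge(x_i)_i$ for $j\ne i$. The sum in (12) is therefore at least

$$\sum_{j\ne i}h_{ij}(\mu(s))\,(x_i)_i=\mu_i'(s)\,(x_i)_i\ge1.\qquad\square$$

### 4.2 Weighted Lagrange multiplier conditions

Let $X$ be reflexive, $f\in\Gamma(X)$, $C\subseteq X$ closed and convex, and $g:X\to Y$ continuous and $K$-convex. We turn to

$$(P_K)\quad\inf\{f(x):x\in C,\ g(x)\in-K\}.$$

By [5, Theorem 4.9], which does not assume normality, a feasible $a\in\operatorname{dom}f$ is optimal if and only if there are $(x_n,\omega_n,t_n)\in\operatorname{dom}f\times C\times(-K)$ and $q_n^*\in K^*$ with

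$$\begin{cases}u_n^*\in\partial f(x_n),\quad v_n^*\in\partial(q_n^*g)(x_n),\quad\omega_n^*\in N_C(\omega_n),\quad\langle q_n^*,t_n\rangle=0,\\ u_n^*+v_n^*+\omega_n^*\to0,\quad x_n\to a,\quad\omega_n\to a,\quad t_n\to g(a),\\ f(x_n)-f(a)+\langle q_n^*,g(x_n)\rangle-\langle\omega_n^*,\omega_n-x_n\rangle\to0.\end{cases}\tag{13}$$

We consider the additional requirement that

$$\langle H(q_n^*),z_n\rangle\to0\quad\text{for some }z_n\in K\text{ with }g(x_n)\le z_n.\tag{14}$$

In a Banach lattice this says $\langle H(q_n^*),g(x_n)^+\rangle\to0$.

**Theorem 4.4** *Let $K$ be normal and $H$ a weight.*

*(a) If $H$ is complete, every solution $a\in\operatorname{dom}f$ of $(P_K)$ admits sequences satisfying (13) and (14).*

*(b) Suppose that $Y$ is reflexive and $\operatorname{int}K^*\ne\emptyset$, as is the case when $\dim Y<\infty$. If $H$ is not complete, the conclusion of (a) fails for a problem with linear $g$.*

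**Proof.** (a) Use the perturbation function of [5],

$$\phi(x,p,y)=f(x)+\delta_C(x+p)+\delta_{-K}(g(x)-y).$$

Apply Theorem 2.3 with perturbation variable $(p,y)$. Then apply Theorem 3.1 as in the proof of Theorem 3.5, with $(x,p)$ as the unweighted variable. This gives an optimality sequence with $W_H(y_n,y_n^*)\to0$.

The proof of [5, Theorem 4.9] converts each optimality sequence of this $\phi$ into (13), by putting $\omega_n=x_n+p_n$, $t_n=g(x_n)-y_n$ and $q_n^*=-y_n^*$. Since $g(x_n)\le y_n$ and $H$ is increasing, (14) follows from the definition of $W_H$.

(b) Take $q_0$ with finite lifespan and $e\in\operatorname{int}K^*$. Let $X=C=Y$, let $g$ be the identity, and let $f$ be the function in Lemma 3.2(b) with $T=T(q_0)$, $p(t)=\Phi_t(q_0)+e$ and $\kappa=1$. The origin is the only feasible point of $\operatorname{dom}f$, so it is optimal.

In (13) we have $x_n\in K$ and $u_n^*+q_n^*\to0$. Lemmas 2.1(b) and 3.2(b) give times $s_n$ with

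$$-u_n^*\ge\Phi_{s_n}(q_0)+e,\qquad\langle H(\Phi_{s_n}(q_0)),x_n\rangle\ge1.$$

For large $n$ we have $e+u_n^*+q_n^*\in K^*$, and so $q_n^*\ge\Phi_{s_n}(q_0)$. Hence $\langle H(q_n^*),z_n\rangle\ge1$ for every $z_n\ge x_n$. □

Together with the computation in Corollary 4.2, this proves the statement about two constraints made in the introduction. We do not claim part (b) without its additional hypotheses.

Theorem 3.7 concerns general perturbation functions. The following example shows that normality cannot be removed from Theorem 4.4(a) either.

**Example 4.5** Let $Y=C^2[0,1]$ and let $K$ be its cone of nonnegative functions. This cone is closed, pointed and generating, but not normal. Its dual cone consists of the finite positive measures. Write $e_\xi$ for the unit mass at $\xi$. On $X=C=\mathbb R^2$ put

$$f(x)=-x_1-x_2,\qquad g(x)(\xi)=x_2^2+x_1\xi-\xi^2.$$

The feasible set is $\{x:x_1\le0,\ x_2=0\}$, so $a=0$ is optimal. Define

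$$w_k(\xi)=1-\exp(-k^2\xi),\qquad\theta(q)=\sum_{k\ge1}k\,(\langle q,w_k\rangle-k)_+,\qquad H(q)=\theta(q)e_0.$$

Since $0\le w_k\le1$, only finitely many terms occur on each bounded subset of $K^*$, so $H$ is a weight. Since $w_k(0)=0$, its trajectories are $\Phi_t(q)=q+t\theta(q)e_0$. Thus $H$ is complete.

Take any sequences satisfying (13). As $t_n\to-\xi^2$ in $C^2[0,1]$, the nonpositive function $t_n$ is eventually strictly concave and has at most one zero. The equation $\langle q_n^*,t_n\rangle=0$ then forces $q_n^*=s_ne_{\xi_n}$ with $s_n\ge0$. The condition $u_n^*+v_n^*\to0$ becomes

$$s_n\xi_n\to1,\qquad2s_nx_{2,n}\to1.$$

Since $x_{2,n}\to0$, we have $s_n\to+\infty$. For large $n$, every integer $k\in[s_n/8,s_n/4]$ satisfies $w_k(\xi_n)\ge1/2$ and contributes at least $s_n^2/32$ to $\theta(q_n^*)$. Therefore every choice of $z_n\ge g(x_n)$ gives

$$\langle H(q_n^*),z_n\rangle\ge\theta(q_n^*)\,x_{2,n}^2\ge\Big(\frac{s_n}{8}-1\Big)\frac{(s_nx_{2,n})^2}{32}\to+\infty.$$

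So (14) fails for all sequences satisfying (13). If the same problem and the same weight are considered in $Y=C[0,1]$, the cone is normal, and Theorem 4.4(a) provides sequences satisfying both (13) and (14).
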